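# Cross-validation over all Gaussian kernel widths with polylogarithmically many training runs

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularized least-squares (RLS) can be cross-validated cheaply for many values of the regularization parameter $\lambda$, but each new kernel width calls for a new training run. We prove that for the Gaussian kernel a polylogarithmic number of widths determines all the others, in every input dimension and for every arrangement of the $m$ inputs. The main theorem states that the regularized kernel matrix has a polynomially bounded inverse for all complex widths in a sector of angle $c/\log^3(10+m/\lambda)$. The exponent 3 cannot be lowered below 1. For bounded labels, and with parameter ranges and accuracy polynomial in $m$, it follows that $O(\log^5 m)$ widths chosen before seeing the data suffice to interpolate the whole cross-validation surface and to minimize it globally to that accuracy. Sparse RLS with a prescribed basis behaves differently: its leave-one-out curve can have a dip of constant depth and relative width $O(m^{-1/2})$. For fixed $\lambda$ and a diagonally shifted kernel matrix, we give a randomized algorithm that still finds its near-optimal width with $mn^2$ arithmetic operations up to logarithmic factors, where $n$ is the number of basis vectors.

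**Keywords** Cross-validation · Regularized least-squares · Gaussian kernel · Kernel width · Zero-free region · Sparse basis expansions

## 1 Introduction

We study model selection for regularized least-squares (RLS), also called kernel ridge regression. Given inputs $x_1,\dots,x_m\in\mathbb R^d$ and labels $y_1,\dots,y_m\in\mathbb R$, RLS solves

$$\min_{f\in\mathcal F_\gamma}\Big\{\sum_{i=1}^m (f(x_i)-y_i)^2+\lambda\|f\|_\gamma^2\Big\},\tag{1}$$

where $\lambda>0$ and $\mathcal F_\gamma$ is the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel $k_\gamma(x,x')=\exp(-\gamma\|x-x'\|^2)$. We refer to $\gamma$ as the width parameter, or simply the width. Both $\lambda$ and $\gamma$ are commonly chosen by cross-validation (CV).

The computational side of choosing $\lambda$ is well understood, since one eigendecomposition of the kernel matrix serves all of its values (Rifkin and Lippert 2007). For sparse RLS with $n$ basis vectors, Pahikkala et al. (2012), improving on Cawley and Talbot (2004), showed that leave-one-out CV (LOOCV) costs $O(mn)$ per value of $\lambda$ after $O(mn^2)$ training, even when held-out basis vectors are removed. These short-cuts do not cover $\gamma$, which changes the kernel matrix itself. Indeed, in the benchmark experiments of Pahikkala et al., the width is fixed beforehand.

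In practice the width is found by search over a logarithmic grid (Keerthi and Lin 2003), by gradient descent (Chapelle et al. 2002; Meanti et al. 2022), or by a heuristic rule (Allerbo and Jörnsten 2022). These methods do not certify that a better width has not been missed, and the CV error can have several local minima even in $\lambda$ alone (Stephenson et al. 2021). This raises the question of how many widths must be tried before the outcome at all widths is known.

The standard estimates give poor answers in high dimension. A perturbation bound for the kernel matrix controls relative changes of $\gamma$ of order $\lambda/m$. The classical inclusion $\mathcal F_\gamma\subset\mathcal F_{\gamma'}$ holds only for $\gamma'\ge\gamma$ and has norm $(\gamma'/\gamma)^{d/4}$ (Steinwart and Christmann 2008, Sect. 4.4). Kernel matrices can be approximated efficiently as functions of their parameters (Kressner et al. 2020), but CV depends on their inverses. Fornberg and Wright (2004) treated the width as a complex variable in interpolation and handled the resulting poles numerically. We know of no earlier dimension-free bound that keeps the poles of the regularized problem at an inverse polylogarithmic angle from the real axis.

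We prove such a bound. With $L=\ln(10+m/\lambda)$, we show that

- the regularized kernel matrix is invertible, with a polynomial bound on the inverse, whenever $|\arg\gamma|\le c/L^3$, for any inputs in any dimension (Theorem 1);
- for labels in $[-1,1]$, all hold-out predictions, CV estimates and the Gaussian process log likelihood per example can be interpolated to accuracy $\varepsilon$ from $O(L^3(L+\ln(1/\varepsilon)))$ data-independent widths per doubling of $\gamma$ (Theorem 3);
- the smoother matrix of RLS is $O(L^4)$-Lipschitz in $\ln\gamma$ and under linear distortions of the inputs, which yields an approximate inclusion between Gaussian RKHS balls that is dimension-free and holds in both directions (Corollaries 4 and 5);
- sparse RLS with a prescribed basis lacks this regularity (Proposition 6), but for fixed $\lambda$ and a diagonally shifted kernel matrix its LOOCV curve can still be approximated at all widths for the cost of polylogarithmically many training runs (Proposition 7).

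The results are worst-case guarantees. The constants in our proofs are large, and we do not propose them as practical grid sizes.

Section 2 fixes the notation, and Sect. 3 proves the main theorem. Section 4 derives its consequences for CV. Section 5 treats sparse RLS, and Sect. 6 concludes.

## 2 Preliminaries

Vector norms are Euclidean and matrix norms are spectral. The letters $c$ and $C$ denote positive absolute constants, and $\mathrm i$ is the imaginary unit.

Let $\mathbf K$ be the kernel matrix and $\mathbf y$ the label vector. For a hold-out set $\mathcal H\subset\{1,\dots,m\}$ with complement $\overline{\mathcal H}$, the predictor trained without $\mathcal H$ is

$$f_{\overline{\mathcal H}}(x)=k_\gamma(x,X_{\overline{\mathcal H}})\,(\mathbf K_{\overline{\mathcal H}\,\overline{\mathcal H}}+\lambda\mathbf I)^{-1}\mathbf y_{\overline{\mathcal H}},\tag{2}$$

where $k_\gamma(x,X_{\overline{\mathcal H}})$ is the row of kernel values between $x$ and the retained inputs. A *CV estimate* $\mathrm{CV}(\gamma,\lambda)$ is the average of $(y_i-f_{\overline{\mathcal H}}(x_i))^2$ over a fixed list of pairs $(\mathcal H,i)$ with $i\in\mathcal H$. This covers hold-out, $N$-fold CV, repeated CV and LOOCV. We also consider the Gaussian process criterion

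$$\mathrm{ML}(\gamma,\lambda)=\frac1{2m}\Big(\mathbf y^{\mathrm T}(\mathbf K+\lambda\mathbf I)^{-1}\mathbf y+\ln\det(\mathbf K+\lambda\mathbf I)\Big).$$

The matrix $\mathbf R=\lambda(\mathbf K+\lambda\mathbf I)^{-1}$ maps labels to training residuals, so that $\mathbf I-\mathbf R$ is the smoother matrix. We have $\|\mathbf R\|\le1$, and the minimum in (1) equals $\mathbf y^{\mathrm T}\mathbf R\mathbf y$.

By the *ellipse of an interval* $I$ we mean the filled ellipse with foci at the endpoints of $I$ and semi-minor axis $3|I|/8$. All of its points lie within $3|I|/8$ of $I$. If $F$ is holomorphic there with $|F|\le M$, then its Chebyshev interpolant $\Pi_qF$ of degree $q$ satisfies

$$\max_I|F-\Pi_qF|\le 4M2^{-q}.\tag{3}$$

Moreover, $\Pi_q$ has norm at most $1+\ln(q+1)$ on continuous functions (Trefethen 2013, Theorems 8.2 and 15.2).

## 3 The regularized kernel matrix at complex widths

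Let $\mathbf S$ be a real symmetric $d\times d$ matrix with $\|\mathbf S\|\le1$. For $z\in\mathbb C$ define

$$\mathbf K(z)_{jl}=\exp\big(-(x_j-x_l)^{\mathrm T}e^{z\mathbf S}(x_j-x_l)\big).$$

The choice $\mathbf S=\mathbf I$ gives the Gaussian kernel with $\gamma=e^z$, and other choices deform the metric. Put

$$Q=10+\frac m\lambda,\qquad L=\ln Q,\qquad \eta=\frac1{40000\,L^3}.$$

**Theorem 1** *Let $x_1,\dots,x_m\in\mathbb R^d$ be arbitrary and let $\lambda>0$. For all complex $z,\zeta$ with $|\operatorname{Im}z|\le\eta$ and $|\zeta-\lambda|\le\lambda/4$, the matrix $\mathbf K(z)+\zeta\mathbf I$ is invertible, and*

$$\|(\mathbf K(z)+\zeta\mathbf I)^{-1}\|\le 6Q^2/\lambda.$$

A logarithmic loss in $\eta$ is unavoidable. If all pairwise distances equal 1 and $\lambda=1$, then $\mathbf K+\mathbf I$ has the eigenvalue $2+(m-1)e^{-\gamma}$. This vanishes at $\gamma=\ln((m-1)/2)+\mathrm i\pi$, whose argument is $O(1/L)$.

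The difficulty in proving the theorem is that regularized kernel matrices at nearby widths need not be comparable as quadratic forms. Take $N$ copies of the origin and the $N$ coordinate vectors of $\mathbb R^N$. Let $\mathbf a$ have the entry $-e^{-1}/N$ at each copy and $1/N$ at each coordinate vector. Then $\|\mathbf a\|^2\le2/N$ and

$$\mathbf a^{\mathrm T}\mathbf K\mathbf a=(e^{-\gamma}-e^{-1})^2+(1-e^{-2\gamma})/N.$$

Thus $\mathbf a^{\mathrm T}(\mathbf K+\mathbf I)\mathbf a$ already doubles when $\gamma$ moves a distance of order $m^{-1/2}$ from 1.

We show that, inside a ball of polylogarithmic radius, a diagonal rescaling removes this obstruction. The same rescaling proves that the local inverse decays exponentially. We then assemble the global inverse from one column of each local inverse.

Several ingredients are classical. The feature map is that of Bargmann (1961); see also Steinwart et al. (2006). Exponential weights as a way to bound inverses are due to Combes and Thomas (1973). Patching of local inverses is familiar from the work of Fröhlich and Spencer (1983) and from local Lagrange bases (Fuselier et al. 2013).

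To prepare, replace each input $x$ by $\sqrt2\,e^{(\operatorname{Re}z)\mathbf S/2}x$ and rotate the coordinates so that $\mathbf S$ is diagonal. The matrix becomes

$$\mathbf K_{jl}=\exp\big(-\tfrac12(x_j-x_l)^{\mathrm T}\mathbf Z(x_j-x_l)\big),\qquad \mathbf Z=\operatorname{diag}(e^{\mathrm is_1},\dots,e^{\mathrm is_d}),\quad |s_\alpha|\le\eta.\tag{4}$$

Note that $\|\mathbf Z-\mathbf I\|\le\eta$. Set

$$\kappa=\frac1{5\sqrt L},\qquad \rho=25L^{3/2}.$$

Since $L\ge\ln10$, we have

$$\kappa\rho=5L,\qquad \kappa^2\le0.018,\qquad \eta\rho^2\le0.016,\qquad \eta\kappa\rho\le0.001.\tag{5}$$

**Lemma 2** *Let $\mathbf K$ be as in (4) and let $|\zeta-\lambda|\le\lambda/4$. Fix $j$ and put $\mathcal J=\{l:\|x_l-x_j\|\le\rho\}$. Then $\mathbf K_{\mathcal{JJ}}+\zeta\mathbf I$ is invertible, and the column $\mathbf v$ of its inverse indexed by $j$ satisfies*

$$|v_j|\le\frac2\lambda,\qquad |v_l|\le\frac{5Q}{\lambda^2}e^{-\kappa\|x_l-x_j\|}\quad(l\in\mathcal J\setminus\{j\}).$$

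*Proof* Translate the inputs so that $x_j=0$, and let $\xi\in\mathbb R^d$ be any vector of length $\kappa$.

We first express a rescaled kernel matrix through two unitary operators. In the complex space $\ell^2(\mathbb N_0^d)$, with inner product conjugate-linear in its first argument, define

$$\phi_x(\nu)=e^{-\|x\|^2/2}\,x^\nu/\sqrt{\nu!}\qquad(x\in\mathbb R^d).$$

Then $\langle\phi_x,\phi_{x'}\rangle=e^{-\|x-x'\|^2/2}$. These vectors span a dense subspace, because a vector orthogonal to all of them gives a power series vanishing on $\mathbb R^d$. Hence $T\phi_x=\phi_{x-\xi}$ defines a unitary operator $T$. Let $U$ be the unitary operator that multiplies coordinate $\nu$ by $\exp(\mathrm i\sum_\alpha s_\alpha\nu_\alpha)$. For $h,l\in\mathcal J$, summing the exponential series gives

$$\mathbf G_{hl}:=\langle T\phi_{x_h},U\phi_{x_l}\rangle=\exp\big(-\tfrac12\|x_h-\xi\|^2-\tfrac12\|x_l\|^2+(x_h-\xi)^{\mathrm T}\mathbf Zx_l\big).$$

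In particular, $|\mathbf G_{hl}|\le1$. Put $\theta_l=x_l^{\mathrm T}(\mathbf Z-\mathbf I)x_l$ and define diagonal matrices by

$$\mathbf A_{ll}=\exp\big(\xi^{\mathrm T}x_l+\tfrac12\theta_l-\tfrac12\kappa^2\big),\qquad \mathbf B_{ll}=\exp\big(-\xi^{\mathrm T}\mathbf Zx_l+\tfrac12\theta_l\big).$$

Comparison with (4) shows that

$$\mathbf A(\mathbf K_{\mathcal{JJ}}+\zeta\mathbf I)\mathbf B=\mathbf G+\boldsymbol\Lambda,\qquad \boldsymbol\Lambda=\zeta\mathbf A\mathbf B.\tag{6}$$

The exponent in $(\mathbf A\mathbf B)_{ll}$ is $\theta_l+\xi^{\mathrm T}(\mathbf I-\mathbf Z)x_l-\kappa^2/2$. By (5) its modulus is at most $0.03$, and therefore

$$|\boldsymbol\Lambda_{ll}-\lambda|\le0.3\lambda.\tag{7}$$

Next, we show that the Hermitian part of $\mathbf G$ is almost positive semidefinite. Let $P_T$ and $P_U$ be the spectral projections of $T$ and $U$ onto $\{w:|w-1|>1/2\}$, and let $\|x\|\le\rho$.

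For every integer $p$ we have $\langle\phi_x,T^p\phi_x\rangle=e^{-p^2\kappa^2/2}$. The spectral measure of $T$ at $\phi_x$ is thus the law of $e^{\mathrm i\kappa g}$ with $g$ standard normal, and

$$\|P_T\phi_x\|^2\le\Pr(\kappa|g|>1/2)\le2e^{-1/(8\kappa^2)}\le2Q^{-3}.$$

Under the probability distribution $|\phi_x(\nu)|^2$, the $\nu_\alpha$ are independent Poisson variables whose sum $|\nu|$ has mean $\|x\|^2$. Markov's inequality applied to $e^{|\nu|}$ gives

$$\|P_U\phi_x\|^2\le\Pr(\eta|\nu|>1/2)\le\exp\big(2\rho^2-1/(2\eta)\big)\le Q^{-3}.$$

Neither estimate involves $d$.

For $\mathbf u\in\mathbb C^{\mathcal J}$, let $\Psi=\sum_lu_l\phi_{x_l}$. The triangle and Cauchy–Schwarz inequalities give $\|P_T\Psi\|^2\le2mQ^{-3}\|\mathbf u\|^2$ and $\|P_U\Psi\|^2\le mQ^{-3}\|\mathbf u\|^2$. The spectral theorem gives

$$\|T\Psi-\Psi\|^2\le\tfrac14\|\Psi\|^2+4\|P_T\Psi\|^2,$$

and likewise for $U$. Consequently,

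$$\begin{aligned}\operatorname{Re}\mathbf u^*\mathbf G\mathbf u&=\|\Psi\|^2-\tfrac12\|T\Psi-U\Psi\|^2\\&\ge\|\Psi\|^2-\|T\Psi-\Psi\|^2-\|U\Psi-\Psi\|^2\\&\ge-12mQ^{-3}\|\mathbf u\|^2\ \ge\ -0.12\lambda\|\mathbf u\|^2.\end{aligned}$$

Together with (7), this yields $\operatorname{Re}\mathbf u^*(\mathbf G+\boldsymbol\Lambda)\mathbf u\ge\lambda\|\mathbf u\|^2/2$. Hence $\mathbf W=(\mathbf G+\boldsymbol\Lambda)^{-1}$ exists and $\|\mathbf W\|\le2/\lambda$. By (6),

$$(\mathbf K_{\mathcal{JJ}}+\zeta\mathbf I)^{-1}=\mathbf B\mathbf W\mathbf A.$$

It remains to bound the entries. Since $x_j=0$, we have $|\mathbf A_{jj}|\le1$ and $\mathbf B_{jj}=1$, which proves the bound on $v_j$. For $l\ne j$ we use the identity

$$\mathbf W=\boldsymbol\Lambda^{-1}-\boldsymbol\Lambda^{-1}\mathbf G\boldsymbol\Lambda^{-1}+\boldsymbol\Lambda^{-1}\mathbf G\mathbf W\mathbf G\boldsymbol\Lambda^{-1}.$$

The rows and columns of $\mathbf G$ have norm at most $\sqrt m$, so

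$$|\mathbf W_{lj}|\le\frac{1+2m/\lambda}{(0.7\lambda)^2}\le\frac{4.1Q}{\lambda^2}.$$

Also $|\mathbf B_{ll}|\le1.01e^{-\xi^{\mathrm T}x_l}$ by (5). Thus $|v_l|\le5Q\lambda^{-2}e^{-\xi^{\mathrm T}x_l}$. The vector $\mathbf v$ does not depend on $\xi$, so for each $l$ separately we may choose $\xi$ with $\xi^{\mathrm T}x_l=\kappa\|x_l\|$. □

*Proof of Theorem 1* Let $\mathbf V$ be the $m\times m$ matrix whose $j$th column is the vector of Lemma 2 for the index $j$, extended by zeros. Bounding the diagonal and off-diagonal parts separately gives

$$\|\mathbf V\|\le\frac2\lambda+\frac{5mQ}{\lambda^2}\le\frac{5Q^2}\lambda.$$

Write $(\mathbf K+\zeta\mathbf I)\mathbf V=\mathbf I+\mathbf E$. By construction, $\mathbf E_{hj}=0$ if $\|x_h-x_j\|\le\rho$. Otherwise $\mathbf E_{hj}=\sum_l\mathbf K_{hl}\mathbf V_{lj}$. From (4),

$$|\mathbf K_{hl}|\le e^{-\|x_h-x_l\|^2/4}\le e^{\kappa^2}e^{-\kappa\|x_h-x_l\|}.$$

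In this second case $\|x_h-x_l\|+\|x_l-x_j\|>\rho$ for every $l$. Lemma 2 and (5) therefore give

$$|\mathbf E_{hj}|\le e^{\kappa^2}e^{-\kappa\rho}\Big(\frac2\lambda+\frac{5mQ}{\lambda^2}\Big)\le\frac6{\lambda Q^3}.$$

It follows that $\|\mathbf E\|\le6Q^{-2}\le0.06$. The required inverse is $\mathbf V(\mathbf I+\mathbf E)^{-1}$, and its norm is at most $6Q^2/\lambda$. □

## 4 Fast computation of hold-out error for all widths

Theorem 1 allows us to recover the whole CV surface from a small table of values, which may be computed with any RLS solver.

**Theorem 3** *Fix $m$, a rectangle $[\gamma_0,\gamma_1]\times[\lambda_0,\lambda_1]\subset(0,\infty)^2$ and $0<\varepsilon<1$. Let $L=\ln(10+m/\lambda_0)$ and $q=\lceil C(L+\ln(1/\varepsilon))\rceil$. There is a product grid with*

$$N_\gamma=O\big(q\,(1+L^3\ln(\gamma_1/\gamma_0))\big)\quad\text{and}\quad N_\lambda=O\big(q\,(1+\ln(\lambda_1/\lambda_0))\big)$$

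*values of $\gamma$ and $\lambda$, respectively, which has the following property for all data sets of $m$ examples with $|y_i|\le1$, in every dimension.*

*Let $F(\gamma,\lambda)$ be a prediction (2) at any point $x$, any CV estimate, or $\mathrm{ML}$. Piecewise polynomial interpolation of the grid values in $(\ln\gamma,\ln\lambda)$ approximates $F$ within $\varepsilon$ on the whole rectangle. From these values, a point at which $F$ is within $3\varepsilon$ of its minimum over the rectangle can be found with $N_\gamma N_\lambda q^{O(1)}$ arithmetic operations.*

*Proof* Define $Q$ and $\eta$ with $\lambda_0$. Removing examples or increasing $\lambda$ only decreases $Q$, so Theorem 1 applies to every training subset and every $\lambda\ge\lambda_0$.

Divide the range of $\ln\gamma$ into intervals of length at most $\eta$, and that of $\ln\lambda$ into intervals of length at most $1/5$. Consider the product of the ellipses of two such intervals. Since $e^{1/5}-1<1/4$, Theorem 1 applies at each of its points. There, the predictions (2) are holomorphic and bounded by

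$$\sqrt m\cdot\frac{6Q^2}{\lambda_0}\cdot\sqrt m\le6Q^3.$$

Every CV estimate is then holomorphic and bounded by $(1+6Q^3)^2\le Q^8$.

The quadratic term of $\mathrm{ML}$ is at most $6Q^3$ in modulus. The determinant has no zeros on this convex domain, so it has a holomorphic logarithm. The entries of $\partial\mathbf K/\partial\ln\gamma$ have modulus at most 1. By Jacobi's formula, both partial derivatives of $m^{-1}\ln\det(\mathbf K+\lambda\mathbf I)$ are therefore $O(Q^3)$. Thus $\mathrm{ML}$ differs from a constant by $O(Q^3)$, and interpolation reproduces constants.

Place $q+1$ Chebyshev nodes in each interval. Applying (3) in one variable after the other bounds the interpolation error by $O(Q^82^{-q}\ln(q+2))$, which is at most $\varepsilon$ for a suitable $C$.

Finally, a polynomial of degree $O(q)$ in two variables can be minimized within $\varepsilon$ on a rectangle by bisection, using the decision procedure of Renegar (1992) for a fixed number of variables. This takes $q^{O(1)}$ operations per rectangle. □

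Suppose that $1/\lambda_0$, $\gamma_1/\gamma_0$ and $1/\varepsilon$ are polynomial in $m$. Then $N_\gamma=O(\log^5m)$. At each of these widths a single eigendecomposition serves all values of $\lambda$. Once the pairwise distances are known, the table for LOOCV thus costs $O(N_\gamma(m^3+N_\lambda m^2))$ operations. Errors in the table are amplified by a factor of only $O(\ln^2q)$.

We next bound the rate at which the fit can change. This also gives a guarantee for ordinary grid search without interpolation. For a positive definite $d\times d$ matrix $\mathbf M$, let $\mathbf R_{\mathbf M}$ be the residual matrix for the kernel $\exp(-(x-x')^{\mathrm T}\mathbf M(x-x'))$.

**Corollary 4** *Fix $\lambda>0$ and let $L=\ln(10+m/\lambda)$.*

*(a) If $e^{-\delta}\mathbf M\preceq\mathbf M'\preceq e^{\delta}\mathbf M$, then $\|\mathbf R_{\mathbf M}-\mathbf R_{\mathbf M'}\|\le CL^4\delta$.*

*(b) If $|y_i|\le1$ and $V=\sup_{\gamma>0}\mathrm{CV}(\gamma,\lambda)$, then*

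$$|\mathrm{CV}(\gamma,\lambda)-\mathrm{CV}(\gamma',\lambda)|\le CL^4(1+V)\,|\ln(\gamma/\gamma')|.$$

*Proof* Suppose that $F$ is holomorphic on $|\operatorname{Im}z|\le\eta$, bounded by $Q^8$ there, and bounded by 1 on the real axis. Hadamard's three-lines theorem gives $|F(z)|\le Q^{8|\operatorname{Im}z|/\eta}$. In particular, $|F|\le e$ when $|\operatorname{Im}z|\le\eta/(8L)$. Cauchy's estimate then gives $|F'|\le8eL/\eta$ on the real axis.

For (a), use the inputs $\mathbf M^{1/2}x_i$ and $\mathbf S=\delta^{-1}\ln(\mathbf M^{-1/2}\mathbf M'\mathbf M^{-1/2})$. Apply the derivative bound to $F(z)=\lambda\mathbf u^*(\mathbf K(z)+\lambda\mathbf I)^{-1}\mathbf v$ for unit vectors $\mathbf u,\mathbf v$, and integrate from $0$ to $\delta$. For (b), apply it to $F(z)=\mathrm{CV}(e^z,\lambda)/(1+V)$. □

These bounds depend on $m$ only through $m/\lambda$. They therefore yield a statement about the hypothesis spaces themselves, which does not refer to a particular learning algorithm.

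**Corollary 5** *Let $P$ be any probability distribution on $\mathbb R^d$, and let $B\ge1$ and $0<\varepsilon\le1$. Suppose that*

$$|\ln(\gamma'/\gamma)|\le\frac{c\,\varepsilon^2}{\ln^4(10+B^2/\varepsilon)}.$$

*Then for every $f\in\mathcal F_\gamma$ with $\|f\|_\gamma\le B$ and $\|f\|_{L^2(P)}\le1$, there is $g\in\mathcal F_{\gamma'}$ with*

$$\|g\|_{\gamma'}^2\le(1+\varepsilon)B^2\qquad\text{and}\qquad\|f-g\|_{L^2(P)}^2\le3\varepsilon.$$

*Proof* Draw $m$ inputs independently from $P$. In the RKHS of the bounded kernel $k_\gamma+k_{\gamma'}$, the empirical covariance operator converges to the true one in Hilbert–Schmidt norm. We may therefore fix a large sample on which empirical and true squared $L^2$ norms differ by at most $\varepsilon$, uniformly over the ball of radius $2B$ in that space.

Set $y_i=f(x_i)$ and $\lambda=m\varepsilon/B^2$, so that $Q=10+B^2/\varepsilon$ and $\|\mathbf y\|^2\le2m$. At width $\gamma$ the minimum in (1) is at most $\lambda B^2=m\varepsilon$. By Corollary 4(a), the residual matrices at the two widths differ by at most $\varepsilon^2/2$. The minimum at width $\gamma'$ is therefore at most $m(\varepsilon+\varepsilon^2)$.

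The minimizer $g$ at that width satisfies the stated norm bound and has empirical mean squared distance at most $2\varepsilon$ from $f$. Since $f-g$ lies in the above ball of radius $2B$, the claim follows. □

## 5 The sparse regularized least-squares

We now turn to the setting of Pahikkala et al. (2012). Fix a set $\mathcal B$ of $n$ basis indices, the same for all widths, and restrict (1) to expansions over $\mathcal B$. As in their experiments, we allow $\mathbf K$ to be replaced by $\mathbf K+\tau\mathbf I$, where $0\le\tau\le1$. In LOOCV, a held-out example is also removed from the basis.

Let $\mathbf K_{\mathcal B}$ consist of the rows indexed by $\mathcal B$, and let $\mathbf k_i$ be its $i$th column. Put

$$\mathbf P=\mathbf K_{\mathcal B}\mathbf K_{\mathcal B}^{\mathrm T}+\lambda\mathbf K_{\mathcal{BB}},\qquad\mathbf W=\mathbf P^{-1},\qquad\mathbf b=\mathbf K_{\mathcal B}\mathbf y.$$

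By the block inverse and Sherman–Morrison formulas, as in Proposition 1 of Pahikkala et al., the leave-one-out residuals are

$$r_i=\frac{y_i-\mathbf k_i^{\mathrm T}\mathbf W^{(i)}\mathbf b}{1-h_i},\qquad h_i=\mathbf k_i^{\mathrm T}\mathbf W^{(i)}\mathbf k_i.\tag{8}$$

Here $\mathbf W^{(i)}=\mathbf W$ for $i\notin\mathcal B$. For $i\in\mathcal B$, we have $\mathbf W^{(i)}=\mathbf W-\mathbf W\mathbf e_i\mathbf e_i^{\mathrm T}\mathbf W/\mathbf W_{ii}$, where $\mathbf e_i$ is a coordinate vector. In this section $\mathrm{CV}(\gamma)=m^{-1}\sum_ir_i^2$.

### 5.1 Narrow minima

**Proposition 6** *Let $m=4N+3$ with $N\ge2$, and let $0<\lambda\le1$ and $0<\delta\le1/2$. There is a data set in $\mathbb R^2$, with labels in $\{0,1\}$ and three prescribed basis vectors, such that $\mathrm{CV}(1/2)\le C/(m\delta^2)$, whereas*

$$c\le\mathrm{CV}(\gamma)\le C\qquad\text{for all }\gamma\in[1/4,1]\text{ with }|\gamma-1/2|\ge C\delta.$$

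*Proof* The basis examples are $(0,0)$, $(1,0)$ and $(0,1)$. The other examples are $N$ copies of each of

$$u_1=(0,0),\quad u_2=(\ln\tfrac32,\ln\tfrac12),\quad u_3=(\ln\tfrac12,\ln\tfrac32),\quad u_4=(\delta,\delta).$$

The label is 1 at $u_4$ and 0 elsewhere. A predictor has the form

$$f(s,t)=e^{-\gamma(s^2+t^2)}\big(a_0+a_1e^{2\gamma s}+a_2e^{2\gamma t}\big).$$

Put $\alpha=(3/2)^{2\gamma}$ and $\beta=(1/2)^{2\gamma}$. Up to row factors bounded above and below, its values at $u_1,u_2,u_3$ are obtained from $\mathbf a$ through the matrix

$$\begin{pmatrix}1&1&1\\1&\alpha&\beta\\1&\beta&\alpha\end{pmatrix}.$$

The determinant is $(\alpha-\beta)(\alpha+\beta-2)$. Its second factor is strictly convex in $\gamma$ and vanishes at $0$ and $1/2$. The determinant therefore has modulus at least $c|\gamma-1/2|$ on $[1/4,1]$.

We first compare CV with the training error. For a non-basis example, $\mathbf P\succeq N\mathbf k_i\mathbf k_i^{\mathrm T}$, so $0\le h_i\le1/N$. Thus $|r_i|$ lies between the absolute training residual and twice that value. If a basis example is held out, the optimal objective is at most $N$, the value at $f=0$. Hence the fitted values at $u_1,u_2,u_3$ are at most 1 in modulus. Any two columns of the displayed matrix are linearly independent throughout $[1/4,1]$, so the two remaining coefficients are $O(1)$, and so is $r_i$. This also proves $\mathrm{CV}\le C$.

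At $\gamma=1/2$, the coefficients $(-2,1,1)$ give a function that vanishes at $u_1,u_2,u_3$ and is at least $\delta$ at $u_4$. A multiple of it fits all non-basis examples exactly and has objective $O(\delta^{-2})$. This proves the first assertion.

Now let $|\gamma-1/2|\ge C\delta$ with $C$ large. If $|f|\le1/4$ at $u_1,u_2,u_3$, then $\|\mathbf a\|=O(1/|\gamma-1/2|)$, and so $|f(u_4)|\le1/4+O(\delta\|\mathbf a\|)\le1/2$. Every predictor therefore has at least $N$ non-basis residuals of modulus at least $1/4$, which gives $\mathrm{CV}\ge c$. □

Taking $\delta$ to be a large multiple of $m^{-1/2}$ produces a dip of constant depth and relative width $O(m^{-1/2})$. Rescaling the inputs moves the dip to any desired width. A data-independent grid thus needs $\Omega(\sqrt m)$ points per doubling of $\gamma$ to be sure of hitting it.

### 5.2 Computing the whole curve

A grid adapted to the data avoids this problem. We locate the poles with the classical companion linearization of a matrix polynomial (Gohberg et al. 1982), and then evaluate (8) at about $n$ widths for about $mn$ operations each.

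We use the following result of Banks et al. (2023). Given $\mathbf A\in\mathbb C^{N\times N}$ with $\|\mathbf A\|\le1$ and $0<\delta<1$, a randomized algorithm performs $O(N^3\log^2(N/\delta))$ arithmetic operations and, with probability at least $1-14/N$, returns a diagonal $\mathbf D$ and an invertible $\mathbf V$ such that

$$\|\mathbf A-\mathbf V\mathbf D\mathbf V^{-1}\|\le\delta,\qquad\|\mathbf V\|\,\|\mathbf V^{-1}\|\le32N^{2.5}/\delta.$$

**Proposition 7** *Fix $\mathcal B$, $\lambda>0$, a shift $0<\tau\le1$ and $0<\varepsilon<1$. Suppose that $|y_i|\le1$ and that the distances between inputs and basis vectors are given. Put $\ell=\ln(3m(\lambda+1/\lambda)/(\tau\varepsilon))$. A randomized algorithm with success probability at least $1/2$ computes a piecewise polynomial within $\varepsilon$ of $\mathrm{CV}$ on $[\gamma_0,\gamma_1]$, and a width that minimizes $\mathrm{CV}$ there within $3\varepsilon$, using*

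$$mn^2\,\ell^{O(1)}\,J\ln(2J)$$

*arithmetic operations, where $J=1+\lceil\log_2(\gamma_1/\gamma_0)\rceil$.*

*Proof* We describe the algorithm for one interval $[\gamma_0,2\gamma_0]$, parametrized by $\gamma=\gamma_0(3+t)/2$ with $t\in[-1,1]$. At most $J$ such intervals are needed. The only random step is a diagonalization, whose output can be checked in Frobenius norm up to harmless factors polynomial in its order. We repeat it up to $O(\ln(2J))$ times per interval.

Call a quantity *moderate* if its modulus or norm is at most $e^{O(\ell)}$. For real $t$, both $\mathbf P$ and $\mathbf W$ are moderate, because $\mathbf P\succeq\lambda\tau\mathbf I$. Also $\mathbf W_{ii}\ge1/\|\mathbf P\|$. For $i\notin\mathcal B$,

$$\frac{h_i}{1-h_i}=\mathbf k_i^{\mathrm T}(\mathbf P-\mathbf k_i\mathbf k_i^{\mathrm T})^{-1}\mathbf k_i\le\lambda^{-1}\mathbf k_i^{\mathrm T}\mathbf K_{\mathcal{BB}}^{-1}\mathbf k_i\le2/\lambda.$$

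The same argument applies to $i\in\mathcal B$ with the reduced basis. By (8), each $r_i$ is thus a ratio of polynomials of degree at most two in at most five forms $\mathbf u^{\mathrm T}\mathbf W\mathbf v$, where $\mathbf u,\mathbf v\in\{\mathbf k_i,\mathbf e_i,\mathbf b\}$. The forms and the reciprocal of the denominator are moderate. It therefore suffices to approximate the forms within $e^{-C\ell}$ for a large constant $C$.

*Common poles.* The functions $\mathbf k_i(t)$, $\mathbf b(t)$ and $\mathbf P(t)$ are holomorphic and moderate for $|t|\le3$. Their Taylor polynomials of a degree $q=O(\ell)$, with $q\ge28$, are sufficiently accurate on $[-1,1]$ and cost $mn^2\ell^{O(1)}$ operations. In particular, the Taylor polynomial $\widetilde{\mathbf P}(t)=\sum_{p=0}^q\mathbf P_pt^p$ has a moderate inverse on $[-1,1]$.

Let $\mathbf A$ be the matrix of order $N=nq$ with first block row $-\mathbf P_0^{-1}(\mathbf P_1,\dots,\mathbf P_q)$, identity blocks on the subdiagonal, and zeros elsewhere. In the system $(\mathbf I-t\mathbf A)\mathbf z=\mathbf c$, the lower block rows read $\mathbf z_p=t\mathbf z_{p-1}+\mathbf c_p$. Substituting them into the first row leaves an equation for $\mathbf z_1$ with matrix $\mathbf P_0^{-1}\widetilde{\mathbf P}(t)$. Hence $(\mathbf I-t\mathbf A)^{-1}$ is moderate on $[-1,1]$, and its upper left block is $\widetilde{\mathbf P}(t)^{-1}\mathbf P_0$.

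Apply the algorithm of Banks et al. to a rescaling of $\mathbf A$, with a sufficiently small $\delta=e^{-O(\ell)}$. By the resolvent identity, we obtain to the required accuracy

$$\mathbf W(t)\approx\mathbf X(\mathbf I-t\mathbf D)^{-1}\mathbf Y,\tag{9}$$

where $\mathbf X\in\mathbb C^{n\times N}$ and $\mathbf Y\in\mathbb C^{N\times n}$ are moderate. For $t\in[-1,1]$, the numbers $(1-t\mathbf D_{ll})^{-1}$ are eigenvalues of a moderate matrix, and $\mathbf D$ is moderate too. The at most $N$ poles of (9) are therefore at distance at least $e^{-O(\ell)}$ from $[-1,1]$.

Multiply the Taylor coefficients of all $\mathbf k_i$, $\mathbf e_i$ and $\mathbf b$ by $\mathbf X^{\mathrm T}$ and $\mathbf Y$ in advance, at a cost of $O(mn^2q^2)$. All approximate forms can then be evaluated at a given $t$ with $O(mnq^2)$ operations.

*Subdivision.* Bisect $[-1,1]$ repeatedly until each piece is no longer than its distance from the poles. Each pole causes $O(1)$ bisections per level and there are $O(\ell)$ levels, so we obtain $O(N\ell)$ pieces. Moving from a piece to a point of its ellipse shrinks the distance to any pole by a factor no smaller than $5/8$. The approximate forms are therefore moderate on these ellipses. By (3), interpolants of degree $O(\ell)$ are sufficiently accurate, and we keep their real parts. The $O(N\ell^2)$ evaluations cost $mn^2\ell^{O(1)}$ operations in total.

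On each piece, $r_i$ is now approximated by a ratio of real polynomials of degree $O(\ell)$. These polynomials and their derivatives are moderate on the ellipse of the piece, and the reciprocal of the denominator is moderate on the piece itself. The zeros of the denominator are thus at distance at least $e^{-O(\ell)}$ from the piece.

For each $i$, locate these zeros and subdivide the piece again by the same rule, obtaining $O(\ell^2)$ subpieces. On their ellipses the denominator shrinks by a factor no smaller than $(5/8)^{O(\ell)}$, so the ratio stays moderate. Another application of (3) gives polynomials of degree $O(\ell)$ within $\varepsilon$ of $r_i^2$. This costs $\ell^{O(1)}$ operations per example and original piece.

*Summation.* We now have $mn\ell^{O(1)}$ polynomials, each attached to a dyadic interval of depth $O(\ell)$. Insert these intervals, their ancestors and the siblings of all of them into one binary tree, and accumulate the polynomials from the root to the leaves. Dividing by $m$ gives the required approximation of $\mathrm{CV}$. This step and the minimization on every leaf take $mn\ell^{O(1)}$ operations. □

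## 6 Conclusion

For RLS with the Gaussian kernel, the regularized kernel matrix is invertible in a sector of complex widths whose angle is inverse polylogarithmic in $m/\lambda$, whatever the inputs and their dimension. With bounded labels and polynomial ranges and accuracy, global selection of both hyperparameters by CV therefore needs only polylogarithmically many training runs, at widths fixed in advance.

For sparse RLS with a prescribed basis, a small fixed grid can miss the best width. When $\lambda$ is fixed and the kernel matrix is diagonally shifted, an adaptive algorithm approximates the whole LOOCV curve for the cost of training, up to logarithmic factors.

We have not determined the exact angle of the sector. In the worst case it lies between the orders $L^{-3}$ and $L^{-1}$.
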